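\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\Tr}{\Theta_{\mathrm{train}}}
\newcommand{\eps}{\epsilon}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title{Worst-Case Generalization via Invariant Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation is invariant if the best model on top of it is the same in every environment. Parulekar, Shanmugam and Shakkottai showed that in a linear Structural Equation Model (SEM), approximate invariance on random training interventions carries over to \emph{most} new interventions, without faithfulness. They suggested that a guarantee for \emph{all} interventions may need exponentially many environments or samples. We show that it does not when the SEM is well conditioned. For any fixed accuracy $\epsilon$, a nearly linear number of random environments, with polynomially many samples in each, certifies $\epsilon$-invariance under every combination of the interventions, for all linear representations at once. This holds for independent discrete interventions and for smoothly distributed ones, with latent variables and without faithfulness. With $k$ intervention sites, the sample size grows as $k^{O(\log(1/\epsilon))}$, and we prove that the order of this exponent is optimal, even for learners that choose their interventions adaptively. For discrete interventions on walk-summable SEMs of bounded in-degree, all bounds are polynomial. We also extend the guarantee to two-layer neural network representations of Gaussian SEMs. The main tool is an anti-concentration inequality on the Boolean cube for functions of unbounded degree.
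\end{abstract}

\section{Introduction}

A predictor fitted by empirical risk minimization (ERM) uses any correlation that lowers its training loss. Consider a diagnostic model trained on records from several hospitals. Each hospital makes many local choices: which scanner to buy, which assay to run, which patients to refer. A measurement may track the disease in every hospital we have seen and mislead in the next one, because of the way these choices combine. With $k$ binary choices there are $2^k$ possible hospitals, and we will only ever visit a few.

In causal language, each choice is an intervention on one mechanism. Invariant prediction \cite{PBM} and invariant risk minimization (IRM) \cite{ABGL} look for a representation whose optimal predictor is unaffected by the training interventions, in the hope that it is unaffected by all of them. The known results that justify this hope rely on exact population quantities or on conditions such as general position and faithfulness. The finite-sample form of faithfulness fails for a large share of linear SEMs \cite{URBY}.

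Parulekar, Shanmugam and Shakkottai \cite{PSS} removed these conditions by asking for less. If the environments are drawn from a distribution $\D$, then about $n^4/\delta'$ of them suffice for approximate invariance to persist on a $1-\delta'$ fraction of $\D$. Such a guarantee says nothing about rare environments, and these are the main reason to prefer invariance to ERM. The authors exhibit a chain on which invariance fails with exponentially small probability, and suggest that deterministic guarantees may be exponentially expensive.

Is that price really necessary? Or can a few random environments certify invariance in \emph{all} environments, from finitely many samples and without faithfulness?

\subsection{Contributions}

We show that the answer depends on the \emph{gain} $L$ of the SEM, which bounds $\|I-B\|$ and $\|(I-B)^{-1}\|$ for the weight matrix $B$. The chain of \cite{PSS} has gain of order $n$. Our central result, Theorem~\ref{thm:main}, says that when the gain is bounded, every linear representation that is $\gamma$-invariant on the training environments is $\eps$-invariant on the whole family. For fixed $\eps$, the tolerance $\gamma$ is inverse polynomial. The number of environments is $O(n)$ for smoothly distributed interventions and $n\operatorname{polylog}k$ for independent discrete interventions on $k$ nodes. The family itself may be exponentially large or infinite. Theorem~\ref{thm:nets} extends this to two-layer networks.

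Secondly, we give finite-sample guarantees. They include a worst-case risk bound that ERM and group distributionally robust optimization (DRO) can fail to meet even with exponentially many environments (Corollary~\ref{cor:risk} and Example~\ref{ex:dro}).

Finally, we prove that every learner needs $d^{\Omega(L\log(1/\eps))}$ samples on SEMs of in-degree $d$ (Theorem~\ref{thm:lower}). The exponents in our sample bounds are therefore optimal up to a factor depending on the gain and on $\D$. For fair-coin interventions on walk-summable SEMs, the dependence on the gain is optimal too. Taking $L$ of order $n$ confirms the exponential cost suspected in \cite{PSS} for ill-conditioned SEMs.

\subsection{Related Work}

\textbf{Random Environments:} The closest work is \cite{PSS}, from which we take the model, the gradient definition of approximate invariance, and the use of VC theory over environments. Quantile risk minimization \cite{ERS} and the domain shattering dimension \cite{DHS} also treat environments as random. Their finite-sample generalization bounds concern a test environment drawn like the training ones.

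\textbf{Deterministic Guarantees:} Exact invariance transfers to new environments under general position \cite{ABGL} or an analytic parameterization \cite{KTSS}. Finite-sample bounds under general position appear in \cite{AWD}. Other work identifies one particular predictor, using faithfulness \cite{GFBF} or sufficiently diverse interventions \cite{KCJ,WHBG}, or gives conditions for the worst-case optimality of the stable blanket \cite{KSP}. We identify no predictor, and our guarantee covers every representation that passes the training test. IRM can need linearly many environments, and it can fail for unrestricted nonlinear representations \cite{RRR}. Finding a nontrivial invariant feature set is NP-hard \cite{GFX}. Our results are statistical.

\textbf{Extrapolation Inequalities:} Kalavasis, Zadik and Zampetakis \cite{KZZ} use polynomial anti-concentration for transfer learning. They treat bounded degree, and on the cube they assume small influences. Neither holds here. Remez inequalities for analytic functions on convex sets are classical \cite{Bru,NSV}, and our smooth case follows that approach. The change of variable in Lemma~\ref{lem:extra} is modeled on Barvinok's interpolation method \cite{Bar}. The discrete case needs a new argument, Lemma~\ref{lem:cube}. It builds on Smolensky's dimension counting \cite{Smo}, as used in \cite{CHLT} for polynomials over $\mathbb F_2$, and on Landau's trace bound for concentrated functions \cite{Lan}.

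\section{Model}

\subsection{Structural Equation Model}

There are $n$ variables, numbered in an unknown topological order, with
\[
X_i=\sum_{j<i}\beta_{ij}X_j+\eta_i .
\]
The noises $\eta_i$ are independent, with means $\mu_i$ and variances $\xi_i\ge0$. The \emph{mechanism} of node $i$ is $\theta_i=(\beta_i,\mu_i,\xi_i)$, and an \emph{environment} is a vector $\theta=(\theta_1,\dots,\theta_n)$. Writing $B_\theta=(\beta_{ij})$ and $\Xi_\theta=\diag(\xi)+\mu\mu^\top$, we have
\[
\Sigma_\theta:=\E_\theta[XX^\top]=(I-B_\theta)^{-1}\,\Xi_\theta\,(I-B_\theta)^{-\top}.
\]
The learner sees a target $Y=e_\star^\top X$, which is one of the variables, and covariates $Z=SX$. The matrix $S$ is fixed and unknown, has at most $n$ rows, and satisfies $\|S\|\le1$. Thus variables may be mixed or latent.

\subsection{Interventions}

Let $\Theta$ be a compact set of environments. A node is a \emph{site} if its mechanism varies over $\Theta$, and $k\ge2$ is the number of sites. Hard interventions, soft interventions and changes of the noise are all allowed. Let $\bar B$ be the entrywise maximum of $|B_\theta|$ over $\Theta$, and let $d\ge2$ bound the number of nonzero entries in each of its rows.

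\begin{assumption}[Bounded gain]\label{as:gain}
There is $L\ge2$ such that, for every $\theta\in\Theta$,
\[
\|I-B_\theta\|\le L,\qquad \|(I-B_\theta)^{-1}\|\le L,\qquad \|\Xi_\theta\|\le1 .
\]
\end{assumption}

This assumption is in force throughout. The first two bounds hold, for example, if $\|B_\theta\|\le1-1/L$. The third fixes the scale; if only $\|\Xi_\theta\|\le V$ is known, rescaling $X$ replaces $\eps$ by $\eps/V$ below. Edges may be arbitrarily weak, and paths may cancel exactly or nearly.

The \emph{absolute gain} is $\|(I-\bar B)^{-1}\|$. Bounding it by $L$ is a form of walk-summability \cite{MJW}. Such a bound implies the first two inequalities above, by entrywise domination. We assume it only where stated.

\textbf{Sampling the Training Environments:} The training set $\Tr$ consists of $m$ independent draws from a distribution $\D$ on $\Theta$. The test environment is an arbitrary element of $\Theta$. Some link between $\D$ and $\Theta$ is clearly needed, and we consider two.

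\textit{Discrete interventions:} $\Theta=\prod_i\Theta_i$, the mechanisms are independent under $\D$, and each element of each $\Theta_i$ has probability at least $p\in(0,1/2]$. We speak of \emph{fair coins} if every site has two equally likely mechanisms.

\textit{Smooth interventions:} $\Theta$ is convex, and there is $\tau\in(0,1/2]$ such that
\[
\mathbb P_{\theta\sim\D}\big[(1-t)\theta+t\theta'\in A\big]\le2\,\D(A)
\]
for all $\theta'\in\Theta$, all $t\in[0,\tau]$ and all Borel sets $A$. The mechanisms may be dependent.

\begin{remark}
Suppose that $\Theta$ is convex of dimension $D$, and that $\D$ has density proportional to $e^{-V}$, where $V$ is convex with oscillation at most $R$. The law of $(1-t)\theta+t\theta'$ has density at most $(1-t)^{-D}e^{tR}$ with respect to $\D$. So $\D$ is smooth with $\tau=1/(4D+4R)$. This covers uniform and truncated Gaussian weights, even when $\Theta$ reaches polynomially many standard deviations into the tail.
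\end{remark}

\section{Worst-Case-Invariant Representations}

A linear predictor $w$ has risk $\R^\theta(w)=\E_\theta(w^\top Z-Y)^2$. A linear representation is a matrix $\Phi$, not necessarily diagonal, and a head $f$ on top of it has risk $\R^\theta_\Phi(f)=\R^\theta(\Phi f)$. We normalize $\|w\|,\|\Phi\|,\|f\|\le1$. For $\Theta'\subseteq\Theta$, the set of \emph{$\eps$-invariant} pairs is
\[
\I^\eps(\Theta')=\big\{(\Phi,f):\ \|\nabla\R^\theta_\Phi(f)\|\le\eps\ \text{ for all }\theta\in\Theta'\big\}.
\]

\subsection{Motivation for Deterministic Guarantees}

\begin{example}[The chain of \cite{PSS}]
Each node of a chain either copies its parent or is set to zero, according to a fair coin. A signal crosses the chain with probability $2^{-\Omega(n)}$, and it then arrives at full strength. The gain is of order $n$.
\end{example}

Bounded gain excludes this chain. It still allows environments that are exponentially rare and very harmful.

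\begin{example}[Many small effects]\label{ex:dro}
Let $Y$ and $\eta$ be independent standard Gaussians, let $V_i=2z_iY/\sqrt k$ be latent for $i\le k$, and let $Z=Y+\sum_iV_i/\sqrt k+\eta$. The signs $z_i$ are fair coins, and the absolute gain is at most $7$. Then $Z=cY+\eta$, where $c=1+\frac2k\sum_iz_i$. By Hoeffding's inequality, $c\in[0.9,1.1]$ in every training environment with probability at least $1-2me^{-k/800}$. Each training risk is then minimized in $[0.49,0.5]$, so ERM and group DRO return a $w$ in that interval. When every $z_i=-1$, this $w$ has risk above $2$. The zero predictor always has risk $1$.
\end{example}

The danger in Example~\ref{ex:dro} leaves a trace in the training data: $c$ fluctuates by about $k^{-1/2}$. An accurate enough invariance test detects this. So we ask:

\medskip
\textit{How large must $\Tr$ be, and how small must $\gamma$ be, to ensure that $\I^\gamma(\Tr)\subseteq\I^\eps(\Theta)$?}

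\subsection{Anti-Concentration Formulation}

Both gradients and risks are described by the class of functions
\[
\F=\big\{\theta\mapsto x^\top\Sigma_\theta y-\rho:\ \|x\|,\|y\|\le1,\ |\rho|\le L^2\big\}.
\]
A PAC bound shows that a member of $\F$ that is small on $\Tr$ is small on most of $\D$. We need to show that it is then small everywhere.

For $h\in(0,1]$ and a scalar or matrix valued function $\phi$ on a compact subset of a Euclidean space, define
\[
\|\phi\|_h=\inf\Big\{\sum_{q\ge0}e^{hq}\sup\|\phi_q\|:\ \phi=\sum_{q\ge0}\phi_q,\ \phi_q\text{ a polynomial of degree at most }q\Big\}.
\]
The suprema are over the domain of $\phi$. This norm is complete and submultiplicative. It does not increase when $\phi$ is composed with an affine map into its domain. The next lemma is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:regular}
Let $h=1/(2L^2)$. As functions on $\Theta$, $\|(I-B_\theta)^{-1}\|_h\le5L^3$ and $\|\Sigma_\theta\|_h\le27L^6$. In particular, $\|\phi\|_h<28L^6$ for every $\phi\in\F$.
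\end{lemma}

One cannot simply truncate $\phi$ and apply an inequality for polynomials. Truncation at degree $q$ leaves an error of order $e^{-hq}$, while a polynomial of degree $q$ and supremum $1$ can have typical size $k^{-q/2}$. The error would swamp the signal. The following theorem overcomes this. Its proof is in Appendices~\ref{app:smooth} and~\ref{app:discrete}.

\begin{theorem}\label{thm:remez}
Let $\phi:\Theta\to\mathbb R$ satisfy $\|\phi\|_h<M$, where $M\ge1$, and let $\eps\in(0,1/2]$. There is a constant $C$, depending only on $h$, $M$ and $p$, such that
\begin{equation}\label{eq:remez}
\D(|\phi|>\gamma)\le\delta'\quad\Longrightarrow\quad\sup_\Theta|\phi|\le\eps
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $\D$ is smooth, $\delta'=1/8$ and $\gamma=\tau^{C\log(1/\eps)}$;
\item[(b)] $\D$ is discrete, $\delta'=(\log(k/\eps))^{-C\log(1/\eps)}$ and $\gamma=k^{-C\log(1/\eps)}$.
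\end{enumerate}
\end{theorem}

\subsection{The interventional complexity of worst-case invariance}

\subsubsection{Linear Representations}

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1/2]$. There is a constant $C$, depending only on $L$ and $p$, with the following property. Suppose that $m\ge\kappa\,(n+\log\frac1\delta)$, where $\kappa$ and $\gamma$ are given by one of the rows below.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lll}
\text{Interventions}&\kappa&\gamma\\ \hline
\text{(a) smooth}&C&\tau^{C\log(1/\eps)}\\
\text{(b) discrete}&(\log(k/\eps))^{C\log(1/\eps)}&k^{-C\log(1/\eps)}\\
\text{(c) discrete, absolute gain at most }L&\eps^{-C}&n^{-2}d^{-C\log(1/\eps)}
\end{array}
\]
Then, with probability at least $1-\delta$ over $\Tr$,
\[
\I^\gamma(\Tr)\subseteq\I^\eps(\Theta).
\]
On the same event, every linear predictor whose risk varies by at most $\gamma$ over $\Tr$ has a risk that varies by at most $\eps$ over $\Theta$.

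For fair coins in case (c), one may instead take $\gamma=n^{-2}d^{-C_0L\log(L/\eps)}$ and $\kappa=C_0\gamma^{-2}$, where $C_0$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\textbf{Comparison with PAC Invariance:} A PAC bound needs about $1/\delta'$ environments to reach a test environment of probability $\delta'$. For fair coins, covering all of $\Theta$ in this way takes $2^k$ environments. In Theorem~\ref{thm:main}, the probability of the test environment does not appear. In exchange we assume bounded gain and one of our two sampling models, and we test at a finer tolerance.

\textbf{Connections to Low-Order Interventions:} The same method shows that interventions on a bounded number of nodes at a time certify approximate invariance under arbitrarily many simultaneous interventions. The proof is in Appendix~\ref{app:sparse}.

\begin{corollary}\label{cor:order}
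Let $\Theta=\prod_i\Theta_i$, let $\theta^\circ\in\Theta$ and let $\eps\le1/2$. There is $C=C(L)$ such that the following holds. If $\nabla\R^\theta_\Phi(f)=0$ whenever $\theta$ differs from $\theta^\circ$ in at most $C\log(1/\eps)$ sites, then $(\Phi,f)\in\I^\eps(\Theta)$.
\end{corollary}

\subsubsection{Nonlinear Representations}

Let $\sigma$ be a $1$-Lipschitz activation with $\sigma(0)=0$, such as the ReLU. A \emph{two-layer representation} of width $r$ has coordinates
\[
\Phi_i(Z)=\sum_{a=1}^rc_{ia}\,\sigma(w_a^\top Z+b_a),\qquad\|c_i\|_1\le1,\quad\|w_a\|\le1,\quad|b_a|\le1 .
\]
For these we set $\R^\theta_\Phi(f)=\E_\theta(f^\top\Phi(Z)-Y)^2$. We define $\I^\eps$ using heads with $\|f\|_1\le1$ and the $\ell_\infty$ norm of the gradient.

\begin{theorem}\label{thm:nets}
Suppose that the noises are Gaussian, with variances at least $\xi_0>0$ throughout $\Theta$. Take $\kappa$ and $\gamma$ from row (a) or (b) of Theorem~\ref{thm:main}, with $C$ now depending also on $\xi_0$. If $m\ge\kappa\,(rn\log\frac1\gamma+\log\frac1\delta)$, then with probability at least $1-\delta$, the inclusion $\I^\gamma(\Tr)\subseteq\I^\eps(\Theta)$ holds for two-layer representations of width $r$.
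\end{theorem}

The proof is in Appendix~\ref{app:nets}.

\section{Finite samples}

We return to linear representations. Let $\hat\I^\eps$ be defined like $\I^\eps$, with empirical second moments in place of the true ones.

\begin{theorem}\label{thm:finite}
Suppose that each coordinate of $(Z,Y)$ has sub-Gaussian norm $O(1)$ in every environment. Take $m$ and $\gamma$ as in Theorem~\ref{thm:main}. Given $O(n^2\gamma^{-2}\log\frac{nm}\delta)$ samples from each training environment, with probability at least $1-2\delta$,
\[
\I^0(\Theta)\subseteq\hat\I^{\gamma/2}(\Tr)\subseteq\I^\eps(\Theta).
\]
\end{theorem}

\begin{proof}
By Bernstein's inequality and a union bound, with probability at least $1-\delta$, every empirical second moment of $(Z,Y)$ is accurate to $\gamma/(8(n+1))$ in every training environment. The second moment matrices are then accurate to $\gamma/8$ in operator norm. Since $\|(\Phi f,-1)\|^2\le2$, all gradients are accurate to $\gamma/2$ and all risks to $\gamma/4$. Now apply Theorem~\ref{thm:main}.
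\end{proof}

\begin{corollary}\label{cor:risk}
Suppose that some linear predictor has the same risk $R_\circ$ throughout $\Theta$. Among the predictors whose empirical risk varies by at most $\gamma/2$ over $\Tr$, let $\hat w$ have the least average empirical risk. On the event of Theorem~\ref{thm:finite},
\[
\sup_{\theta\in\Theta}\R^\theta(\hat w)\le R_\circ+2\eps .
\]
\end{corollary}

\begin{proof}
The predictor of constant risk is feasible. Hence $\hat w$ has true risk at most $R_\circ+\gamma/2$ in some training environment. Its true risk varies by at most $\gamma$ over $\Tr$, and so by at most $\eps$ over $\Theta$.
\end{proof}

The causal predictor has constant risk when the target is not a site and its parents are observed. In Example~\ref{ex:dro}, the corollary gives worst-case risk $1.1$ from $k\operatorname{polylog}k$ environments and polynomially many samples, while ERM and group DRO still fail with $e^{k/1000}$ environments.

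\section{Lower Bounds}

A \emph{certifier} is given a pair $(\Phi,f)$ and may choose the environment of each sample adaptively. With probability at least $2/3$, it must accept if $(\Phi,f)\in\I^0(\Theta)$, and it must reject if no head makes $\Phi$ $\eps$-invariant on $\Theta$. Theorem~\ref{thm:finite} provides a certifier. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $L\ge4$ and $d\ge2$, and suppose that $\ell:=\lfloor\frac L{12}\log\frac1\eps\rfloor\ge1$. There is a class of Gaussian SEMs with $n=(d+1)\ell+2$ nodes, $k=d\ell$ sites, in-degree $d$ and absolute gain at most $L$ for which the following hold.
\begin{enumerate}
\item[(i)] Every certifier needs at least $\frac49d^\ell$ samples, whether each site has two mechanisms or an interval of them.
\item[(ii)] If $d=2$ and each site has two mechanisms, every certifier needs at least $2^\ell/3$ environments, even with infinitely many samples from each.
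\end{enumerate}
\end{theorem}

Part (i) matches the factor $d^{O(\log(1/\eps))}$ in case (c). For fair coins and $\eps\le1/L$, the upper and lower exponents are both of order $L\log(1/\eps)$. If $d\ge\ell$, then $d\ge\sqrt k$, so the factor $k^{O(\log(1/\eps))}$ is also necessary in case (b), and in case (a) with uniform weights. Part (ii) shows that a power of $1/\eps$ is needed in the number of discrete environments. With $\eps$ fixed and $L\to\infty$, it gives a lower bound of $2^{\Omega(n)}$ environments.

\begin{remark}
The factor $n$ in Theorem~\ref{thm:main} is necessary. Let $Y,\eta_1,\dots,\eta_k$ be standard Gaussians and $Z_i=z_iY/\sqrt k+\eta_i$, with $z\in\{\pm1\}^k$ or $z\in[-1,1]^k$. Given $m\le k/2$ training vectors $z$, let $v$ be an extreme point of the set of vectors in $[-1,1]^k$ orthogonal to all of them. At least $k/2$ coordinates of $v$ equal $\pm1$. The pair $(v/\sqrt k,0)$ has gradient $-2v^\top z/k$. This vanishes on $\Tr$ and has absolute value at least $1$ somewhere on $\Theta$.
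\end{remark}

\begin{remark}
Apart from the fair-coin bound, our proof of Theorem~\ref{thm:main} gives $C=e^{O(L^2)}$ for fixed $p$, and we do not claim that this is optimal. We also leave open whether the logarithms in row (b) can be removed, and whether row (c) holds under Assumption~\ref{as:gain} alone.
\end{remark}

\appendix

\section{Notation}

Unmarked norms are Euclidean or operator norms, and logarithms are natural. For $E\subset\mathbb R$, $|E|$ is Lebesgue measure. The exterior power $\wedge^\ell G$ is the matrix of $\ell\times\ell$ minors of $G$. Its norm is the product of the $\ell$ largest singular values of $G$. We use \emph{Bernstein's bound}: a scalar or matrix valued trigonometric polynomial $P$ of degree at most $q$ satisfies $\|P(\zeta)\|\le e^{q|\operatorname{Im}\zeta|}\sup_{\mathbb R}\|P\|$ for all $\zeta\in\mathbb C$.

\section{Auxiliary proofs}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
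Let $W=I-B_\theta$, so that the spectrum of $W^\top W$ lies in $[L^{-2},L^2]$. Put $\nu=(L^2-1)/(L^2+1)\le e^{-2/L^2}$. The Poisson kernel identity $1+2\sum_{j\ge1}\nu^j\cos j\alpha=(1-\nu^2)/(1-2\nu\cos\alpha+\nu^2)$ gives
\[
\frac1x=1+2\sum_{j\ge1}\nu^j\,T_j\Big(\frac{L^2+L^{-2}-2x}{L^2-L^{-2}}\Big),\qquad x\in[L^{-2},L^2],
\]
where $T_j$ is the Chebyshev polynomial. Substitute $W^\top W$ for $x$. The $j$th Chebyshev factor has norm at most $1$ on $\Theta$ and degree at most $2j$ in $\theta$. Hence
\[
\|(W^\top W)^{-1}\|_h\le2\sum_{j\ge0}e^{-j/L^2}\le4L^2 .
\]
Since $W^{-1}=(W^\top W)^{-1}W^\top$, we get $\|W^{-1}\|_h\le4e^hL^3$. Also $\|\Xi_\theta\|_h\le e^{2h}$, so $\|\Sigma_\theta\|_h\le16e^{4h}L^6$. Finally, $h\le1/8$.
\end{proof}

The next lemma is a form of the classical two-constants theorem.

\begin{lemma}\label{lem:two}
Let $H$ be holomorphic on the unit disc with $|H|\le1$, and let $0<r<1$. Suppose that $|H|\le\eta$ on a compact set $E\subseteq[0,r]$, where $0<\eta\le1$ and $|E|>0$. Then
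\[
|H(r)|\le\eta^{\log(1/r)/\log(4e/|E|)}.
\]
\end{lemma}

\begin{proof}
Let $U(u)=\frac1{|E|}\int_E\log\big|\frac{1-vu}{u-v}\big|\,dv$. This function is continuous on the closed disc, harmonic off $E$, and zero on the circle. By rearrangement,
\[
U\le\log2+\frac1{|E|}\int_{-|E|/2}^{|E|/2}\log\frac1{|v|}\,dv=\log\frac{4e}{|E|}=:\Lambda .
\]
The function $\log|H|+\Lambda^{-1}\log(1/\eta)\,U$ is subharmonic off $E$, and its upper limits at $E$ and at the circle are at most $0$. So it is at most $0$ on the disc. Since $(r-v)/(1-vr)\le r$ for $0\le v\le r$, we have $U(r)\ge\log(1/r)$.
\end{proof}

\begin{lemma}\label{lem:extra}
There is $c=e^{-O(1/h)}$ such that the following hold for every $F:[0,1]\to\mathbb R$ with $\|F\|_h<1$.
\begin{enumerate}
\item[(i)] If $|F|\le\eta$ on a compact set $E\subseteq[0,1]$ with $|E|>0$, then $|F(1)|\le\eta^{c/\log(2/|E|)}$.
\item[(ii)] If $F(t)=O(t^K)$ as $t\to0$, then $|F(1)|\le e^{-cK}$.
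\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=\sum_qF_q$ with $\sum_qe^{hq}\sup|F_q|\le1$. Each $F_q(\sin^2(\zeta/2))$ is a trigonometric polynomial of degree at most $q$. By Bernstein's bound, $F(\sin^2(\zeta/2))$ extends to a holomorphic function bounded by $1$ on the strip $|\operatorname{Im}\zeta|<h$.

The map $\zeta(u)=-\frac h2\log(1-u)$ sends the unit disc into this strip. Let $\psi(u)=\sin^2(\zeta(u)/2)$ and $r=1-e^{-2\pi/h}$. Then $H=F\circ\psi$ is holomorphic and bounded by $1$ on the disc, and $H(r)=F(1)$. The map $\psi$ is an increasing bijection from $[0,r]$ to $[0,1]$ with derivative at most $1/(1-r)$. Hence $|\psi^{-1}(E)|\ge(1-r)|E|$, and Lemma~\ref{lem:two} gives (i) for $\eta\le1$. For $\eta>1$, (i) is trivial. In (ii), $H$ vanishes to order at least $K$ at $0$, so the Schwarz lemma gives $|H(r)|\le r^K$.
\end{proof}

\section{Intervention Models}

In proving Theorem~\ref{thm:remez}, we may assume $M=1$. Indeed, we can divide $\phi$ by $M$ and replace $\eps$ by $\eps/M$, which changes $\log(1/\eps)$ by a bounded factor. Throughout this appendix, $\theta'\in\Theta$ is an arbitrary test environment.

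\subsection{Smooth Interventions}\label{app:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:remez}(a)]
For $\theta\in\Theta$, let $F_\theta(t)=\phi((1-t)\theta+t\theta')$, so that $\|F_\theta\|_h<1$. For each $t\le\tau$, smoothness gives $\mathbb P_{\theta\sim\D}[|F_\theta(t)|>\gamma]\le1/4$. By Fubini's theorem, there is a $\theta$ for which the compact set $\{t\in[0,\tau]:|F_\theta(t)|\le\gamma\}$ has measure at least $3\tau/4$. Lemma~\ref{lem:extra} now gives $|\phi(\theta')|\le\gamma^{c/\log(8/(3\tau))}$. This is at most $\eps$ when $C$ is large.
\end{proof}

\subsection{Discrete Interventions}\label{app:discrete}

On $\{\pm1\}^k$, let $\E_b$ denote expectation with independent coordinates of mean $b$. A change of measure compares $\E_b$ with $\E_0$ only when $b$ is at most about $k^{-1/2}$. The next lemma reaches much larger biases, at which the two measures are nearly singular.

\begin{lemma}\label{lem:cube}
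Let $g:\{\pm1\}^k\to\mathbb R$ satisfy $\|g\|_h<1$, and let $0<\gamma\le1/4$. Let $\delta$ be the fraction of points at which $|g|>\gamma$. Put
\[
Q=\min\Big\{k,\Big\lceil\frac{\log(1/\gamma)}h\Big\rceil\Big\}\ge2,\qquad\omega=\frac{\log Q}{2\log(4ek)} .
\]
Then $|\E_bg|\le22\,\delta+2(4\gamma)^\omega$ for all $0\le b\le h/(6Q^2)$.
\end{lemma}

\begin{proof}
Write $g=\sum_qg_q$ with $\sum_qe^{hq}\sup|g_q|\le1$. Let $\bar g$ be the sum of the terms with $q\le\lceil\log(1/\gamma)/h\rceil$. Then $|g-\bar g|\le\gamma$, the multilinear expansion of $\bar g$ has degree at most $Q$, and $|\bar g|\le2\gamma$ outside the set $A=\{|g|>\gamma\}$.

\emph{Step 1: a holomorphic family of matrices.} For real $\alpha$, define an orthonormal basis of the functions on $\{+1,-1\}$, with counting measure, by
\[
e_0=\big(\cos(\tfrac\pi4-\tfrac\alpha2),\ \sin(\tfrac\pi4-\tfrac\alpha2)\big),\qquad
e_1=\big(\sin(\tfrac\pi4-\tfrac\alpha2),\ -\cos(\tfrac\pi4-\tfrac\alpha2)\big).
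\]
Then $e_0(z)^2=(1+z\sin\alpha)/2$ and $e_1(z)^2=(1-z\sin\alpha)/2$. In this basis, multiplication by $z$ has the matrix
\[
\begin{pmatrix}\sin\alpha&\cos\alpha\\ \cos\alpha&-\sin\alpha\end{pmatrix}.
\]
For $T\subseteq[k]$, let $e_T(z)=\prod_{i\in T}e_1(z_i)\prod_{i\notin T}e_0(z_i)$. Let $G(\alpha)$ be the matrix of multiplication by $\bar g$ in the orthonormal basis $(e_T)$. The part coming from $g_q$ is a trigonometric polynomial in $\alpha$ of degree at most $q$, and its norm for real $\alpha$ is $\sup|g_q|$. By Bernstein's bound, $\|G(\alpha)\|\le1$ for all complex $\alpha$ with $|\alpha|<h$.

For each integer $j\ge0$, let $V_j$ be the span of $\{e_T:|T|\le j\}$, and let $N_j$ be its dimension. Let $G_j(\alpha)$ consist of the corresponding $N_j$ columns of $G(\alpha)$. Multiplication by $z_i$ acts only on the $i$th tensor factor, so $\bar gV_j\subseteq V_{j+Q}$.

\emph{Step 2: few singular values are large when $0\le\alpha\le1/k$.} Let $W\subseteq V_j$ be spanned by the right singular vectors of $G_j(\alpha)$ whose singular values exceed $4\gamma$. For $v\in W$,
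\[
\|1_{A^c}\,\bar gv\|\le2\gamma\|v\|\le\tfrac12\|\bar gv\| .
\]
So $\bar gW$ is a subspace of $V_{j+Q}$ of dimension $\dim W$, and each of its elements has at least $3/4$ of its squared norm on $A$. Let $(u_a)$ be an orthonormal basis of $\bar gW$. Comparing the diagonals of the orthogonal projections onto $\bar gW$ and $V_{j+Q}$, we get
\[
\tfrac34\dim W\le\sum_{z\in A}\sum_au_a(z)^2\le\sum_{z\in A}\sum_{|T|\le j+Q}e_T(z)^2\le e\,\delta N_{j+Q}.
\]
The last step uses $e_T(z)^2\le2^{-k}(1+1/k)^k$. Thus at most $R_j:=\lfloor4\delta N_{j+Q}\rfloor$ singular values exceed $4\gamma$.

\emph{Step 3: continuation to $0\le\alpha\le h/Q$.} We claim that in this range at most $2R_j$ singular values of $G_j(\alpha)$ exceed $(4\gamma)^\omega$. Let $\ell=2R_j+1$. The claim is trivial if $\ell>N_j$, and it follows from Step 2 if $\alpha\le1/k$. Otherwise, Step 2 gives
\[
\|\wedge^\ell G_j\|\le(4\gamma)^{R_j+1}\le(4\gamma)^{\ell/2}\qquad\text{on }[0,1/k].
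\]
For fixed unit vectors $v,v'$, the function $H(u)=v^\top(\wedge^\ell G_j(hu))\,v'$ is holomorphic and bounded by $1$ on the unit disc. Apply Lemma~\ref{lem:two} with $E=[0,1/k]$ and $r=\alpha/h\le1/Q$. The exponent is at least $2\omega$, so $\|\wedge^\ell G_j(\alpha)\|\le(4\gamma)^{\omega\ell}$. Hence the $\ell$th singular value is at most $(4\gamma)^\omega$, as claimed.

The sum of the diagonal entries of a matrix is bounded in absolute value by the sum of its singular values. Therefore
\begin{equation}\label{eq:trace}
\Big|\sum_{|T|\le j}\sum_z\bar g(z)\,e_T(z)^2\Big|\le8\delta N_{j+Q}+(4\gamma)^\omega N_j .
\end{equation}

\emph{Step 4: averaging over $j$.} Let $x=e^{-1/Q}$ and $b=\frac{1-x}{1+x}\sin\alpha$. Multiply \eqref{eq:trace} by $(1-x)x^j$ and sum over $j\ge0$. The set $T$ receives total weight $x^{|T|}$, and
\[
\sum_Tx^{|T|}e_T(z)^2=(1+x)^k\prod_i\frac{1+bz_i}2 .
\]
On the right, $\sum_j(1-x)x^jN_j=(1+x)^k$ and $\sum_j(1-x)x^jN_{j+Q}\le x^{-Q}(1+x)^k$. Dividing by $(1+x)^k$ gives
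\[
|\E_b\bar g|\le8e\,\delta+(4\gamma)^\omega .
\]
As $\alpha$ runs over $[0,h/Q]$, the bias $b$ covers $[0,h/(6Q^2)]$, because $\tanh\frac1{2Q}\ge\frac1{3Q}$ and $\sin\frac hQ\ge\frac h{2Q}$. Replacing $\bar g$ by $g$ costs at most $\gamma\le(4\gamma)^\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remez}(b)]
Write the law of site $i$ as a mixture of the point mass at $\theta'_i$, with weight $p$, and another law $\tilde\D_i$. Let $\D_t$ be the product law in which site $i$ equals $\theta_i'$ with probability $t$ and is otherwise drawn from $\tilde\D_i$. Put $F(t)=\E_{\D_t}\phi$. Then $\D_p=\D$ and $F(1)=\phi(\theta')$. A monomial of degree $q$ involves at most $q$ sites, so its expectation has degree at most $q$ in $t$. Hence $\|F\|_h<1$.

Draw $\tilde\theta\sim\D_0$ and, independently, a set $J$ that contains each site independently with probability $2p$. For $z\in\{\pm1\}^k$, let $\theta(z)_i=\theta_i'$ if $i\in J$ and $z_i=1$, and let $\theta(z)_i=\tilde\theta_i$ otherwise. If $z$ has bias $b$, then $\theta(z)\sim\D_{p(1+b)}$. For fixed $(\tilde\theta,J)$, the map $z\mapsto\theta(z)$ is affine, so Lemma~\ref{lem:cube} applies to $g(z)=\phi(\theta(z))$. Its bound is affine in $\delta$, and the mean of $\delta$ over $(\tilde\theta,J)$ is $\D(|\phi|>\gamma)\le\delta'$. Averaging gives
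\[
|F(t)|\le\eta:=22\,\delta'+2(4\gamma)^\omega\qquad\text{for }p\le t\le p+\frac{ph}{6Q^2}.
\]
By Lemma~\ref{lem:extra}, there is $C_1=C_1(h,p)$ such that $|F(1)|\le\eps$ whenever $\eta\le Q^{-C_1\log(1/\eps)}$.

Choose $\gamma$ by $4\gamma=(4ek)^{-2(C_1+3)\log(1/\eps)}$. Then
\[
(4\gamma)^\omega=Q^{-(C_1+3)\log(1/\eps)}\le\tfrac14Q^{-C_1\log(1/\eps)} .
\]
So it suffices that $\delta'\le\frac1{44}Q^{-C_1\log(1/\eps)}$. With this $\gamma$ we have $Q=O(\log^2(k/\eps))$. For large $C$, the values of $\gamma$ and $\delta'$ in the theorem are no larger than these, which only strengthens the hypothesis of \eqref{eq:remez}.
\end{proof}

\subsection{Low-Order Interventions and Bounded In-Degree}\label{app:sparse}

Let $\Theta$ be a product set, let $\phi=x^\top\Sigma_\theta y-\rho\in\F$, and put $M=28L^6$ and $h=1/(2L^2)$. For a set $T$ of sites, let $\theta^T$ agree with $\theta'$ on $T$ and with $\theta$ elsewhere. Define
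\[
\Delta_J(\theta)=\sum_{T\subseteq J}(-1)^{|J\setminus T|}\phi(\theta^T),\qquad
F_\theta(t)=\sum_Tt^{|T|}(1-t)^{k-|T|}\phi(\theta^T)=\sum_Jt^{|J|}\Delta_J(\theta).
\]
As in the last proof, $F_\theta(1)=\phi(\theta')$ and $\|F_\theta\|_h<M$. To pass from $\F$ to gradients, note that for a unit vector $v$,
\begin{equation}\label{eq:grad}
v^\top\nabla\R^\theta_\Phi(f)=4\,x^\top\Sigma_\theta y,\qquad x=S^\top\Phi v,\quad y=\tfrac12(S^\top\Phi f-e_\star),
\end{equation}
and that $\|x\|,\|y\|\le1$.

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Take $\phi=x^\top\Sigma_\theta y$ as in \eqref{eq:grad}, and let $K=C\log(1/\eps)$. Then $\Delta_J(\theta^\circ)=0$ for $|J|\le K$. Lemma~\ref{lem:extra}(ii) gives $|\phi(\theta')|\le Me^{-cK}$, which is at most $\eps/4$ for large $C$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $\D$ be discrete, and let the absolute gain be at most $L$. Then \eqref{eq:remez} holds for all $\phi\in\F$ with $\delta'=\eps^C$ and $\gamma=n^{-2}d^{-C\log(1/\eps)}$, where $C=C(L,p)$. For fair coins, it also holds with $\delta'=\gamma=n^{-2}d^{-C_0L\log(L/\eps)}$, where $C_0$ is absolute.
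\end{lemma}

\begin{proof}
Expand $(I-B_\theta)^{-1}$ into directed paths, as in the trek rule \cite{STD}. This writes $\phi=\sum_\pi\phi_\pi$. One term is the constant $-\rho$. Every other term comes from two directed paths, from $a$ to $i$ and from $b$ to $j$. It equals $x_iy_j$, times the product of the edge weights, times either $\mu_a\mu_b$ or (when $a=b$) $\xi_a$.

Let $\ell(\pi)$ be the total number of edges in the two paths, and let $V(\pi)$ be the set of sites on them, so that $|V(\pi)|\le\ell(\pi)+2$. For the constant term, these are $0$ and $\emptyset$. Let $w_\pi$ be obtained from $\phi_\pi$ by replacing each factor by its largest absolute value on $\Theta$. Tracing the paths backward shows that at most $3n^2(2d)^\ell$ terms have length $\ell$.

Let $\lambda=1+\frac1{2L}$. A Neumann series applied to $I-\lambda\bar B=\lambda(I-\bar B)-(\lambda-1)I$ gives $\|(I-\lambda\bar B)^{-1}\|\le2L$. Since $\Theta$ is a product, the vector $(\max|\mu_i|)_i$ has norm at most $1$. Also $\xi_i\le1$. Therefore
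\begin{equation}\label{eq:paths}
\sum_\pi\lambda^{\ell(\pi)}w_\pi\le2(2L)^2+L^2=9L^2 .
\end{equation}

\emph{General $p$.} Terms with $J\not\subseteq V(\pi)$ cancel in $\Delta_J$, so $|\Delta_J|\le2^{|J|}\sum_{\pi:V(\pi)\supseteq J}w_\pi$. If $\theta\sim\D$, then $\theta^T$ has law $\D$ conditioned on an event of probability at least $p^{|T|}$. Hence $|\Delta_J(\theta)|\le2^{|J|}\gamma$, except with probability at most $(2/p)^{|J|}\delta'$. Combining the two bounds,
\[
\E|\Delta_J(\theta)|\le(4/p)^{|J|}\sum_{\pi:V(\pi)\supseteq J}\big(\min(\gamma,w_\pi)+\delta'w_\pi\big).
\]
Let $t_0=p(\sqrt\lambda-1)/4$, and let $\ell_0\ge0$ be an integer. We bound the minimum by $\gamma$ for terms of length at most $\ell_0$, and by $w_\pi$ for the others. By \eqref{eq:paths},
\begin{align*}
\E\sum_Jt_0^{|J|}|\Delta_J(\theta)|
&\le\sum_\pi\lambda^{1+\ell(\pi)/2}\big(\min(\gamma,w_\pi)+\delta'w_\pi\big)\\
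&\le\lambda\big(6n^2(3d)^{\ell_0}\gamma+9L^2\lambda^{-\ell_0/2}+9L^2\delta'\big)=:\eta .
\end{align*}
So for some $\theta$, $|F_\theta|\le\eta$ on $[0,t_0]$. By Lemma~\ref{lem:extra}, there is $C_1=C_1(L,p)$ such that $|\phi(\theta')|\le\eps$ whenever $\eta\le\eps^{C_1}$. This holds if we take $\ell_0$ to be a large enough multiple of $\log(1/\eps)$, and then take $C$ large.

\emph{Fair coins.} Identify $\Theta$ with $\{\pm1\}^k$. Each $\phi_\pi$ is a constant times $\prod_{i\in V(\pi)}(a_i+b_iz_i)$, and $|a_i|+|b_i|=\max_\pm|a_i\pm b_i|$. So the Fourier coefficients of $\phi_\pi$ have absolute sum at most $w_\pi$. At most $24n^2(4d)^{\ell_0}$ sets are contained in some $V(\pi)$ with $\ell(\pi)\le\ell_0$. The Fourier coefficient of $\phi$ at each of these has absolute value at most $\E_\D|\phi|\le\gamma+2L^2\delta'$. The other coefficients come only from longer terms. By \eqref{eq:paths},
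\[
\sup|\phi|\le24n^2(4d)^{\ell_0}(\gamma+2L^2\delta')+9L^2\lambda^{-\ell_0}.
\]
Take $\ell_0=\lceil4L\log(18L^2/\eps)\rceil$, and then take $C_0$ large.
\end{proof}

\subsection{Linear Representations}\label{app:main}

We use two standard facts. A class of sets defined by a fixed Boolean combination of $O(1)$ polynomial inequalities of bounded degree, with $N$ real parameters, has VC dimension $O(N)$ \cite{GJ}. For a class of VC dimension $N$, a sample of size $O\big((N\log\frac1{\delta'}+\log\frac1\delta)/\delta'\big)$ meets every set of measure greater than $\delta'$, with probability at least $1-\delta$ \cite{BEHW}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\gamma$ and $\delta'$ so that \eqref{eq:remez} holds on $\F$ with accuracy $\eps/8$. In cases (a) and (b), use Lemma~\ref{lem:regular} and Theorem~\ref{thm:remez}. In case (c), use Lemma~\ref{lem:sparse}.

The sets $\{\theta:|x^\top\Sigma_\theta y-\rho|>\gamma\}$ are defined by two cubic inequalities in the instance $\Sigma_\theta$ and the $2n+1$ parameters $(x,y,\rho)$. So they have VC dimension $O(n)$. After enlarging $C$ or $C_0$, the stated $m$ ensures that, with probability at least $1-\delta$, every $\phi\in\F$ with $|\phi|\le\gamma$ on $\Tr$ has $\D(|\phi|>\gamma)\le\delta'$. Each such $\phi$ then satisfies $\sup_\Theta|\phi|\le\eps/8$.

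Applying this to \eqref{eq:grad} for every unit vector $v$ proves the inclusion. For the risk, write $\R^\theta(w)=4y^\top\Sigma_\theta y$ with $y=(S^\top w-e_\star)/2$, and let $4\rho$ be the risk in one training environment.
\end{proof}

\subsection{Nonlinear Representations}\label{app:nets}

\begin{lemma}\label{lem:gauss}
Under the hypotheses of Theorem~\ref{thm:nets}, there are $h'>0$ and $M'$, depending only on $L$ and $\xi_0$, with the following property. If $U\in\mathbb R^{n\times2}$ has orthonormal columns and $g$ is measurable with $|g(x)|\le(1+\|x\|)^2$, then the function $\theta\mapsto\E_\theta\,g(U^\top X)$ has $\|\cdot\|_{h'}$-norm less than $M'$.
\end{lemma}

\begin{proof}
Let $\nu_\theta$ and $\Gamma_\theta$ be the mean and covariance of $U^\top X$. By Lemma~\ref{lem:regular} and submultiplicativity, their $h$-norms are bounded in terms of $L$. Also $2aI\preceq\Gamma_\theta\preceq L^2I$, where $a=\xi_0/(2L^2)$.

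For a unit vector $u$, put $\chi(\theta)=L^2-u^\top\Gamma_\theta u$. Then $0\le\chi\le L^2-2a$, and $\|\chi\|_h<M_1$ for some $M_1=M_1(L)$. In an expansion of $\chi$, merge the terms of degree at most $q_0$ into one polynomial. For $h'\le h/2$, this gives
\[
\|\chi\|_{h'}\le e^{h'q_0}\big(L^2-2a+M_1e^{-hq_0}\big)+M_1e^{-hq_0/2}.
\]
Choose $q_0$ large, and then $h'$ small, so that the right side is at most $L^2-a$. For $s\ge0$, submultiplicativity then gives
\[
\|\exp(-s\,u^\top\Gamma_\theta u)\|_{h'}=e^{-sL^2}\|\exp(s\chi)\|_{h'}\le e^{-sa}.
\]
By Fourier inversion and a shift of contour, the density of $U^\top X$ is
\[
\varrho_\theta(x)=\frac1{4\pi^2}\int_{\mathbb R^2}\exp\Big(i(\zeta+iv)^\top(\nu_\theta-x)-\tfrac12(\zeta+iv)^\top\Gamma_\theta(\zeta+iv)\Big)\,d\zeta
\]
for every real vector $v$. Take a unit vector $v$ with $v^\top x=-\|x\|$. As a function of $\theta$, the integrand has $h'$-norm at most $\exp\big(-\|x\|-a\|\zeta\|^2/2+O_L(1+\|\zeta\|)\big)$. Hence $\|\varrho_\theta(x)\|_{h'}=O(e^{-\|x\|})$. Integrating against $g$ proves the lemma.
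\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nets}]
Each coordinate of the gradient has the form $\phi(\theta)=2\,\E_\theta[g_1(Z)(g_2(Z)-Y)]$, where $g_1$ and $g_2$ are networks of width $r$ whose output weights have $\ell_1$ norm at most $1$. Expanding the product writes $\phi$ as a linear combination of functions covered by Lemma~\ref{lem:gauss}, with coefficients of absolute sum at most $4$. So $\|\phi\|_{h'}<4M'$.

By the Cauchy--Schwarz inequality, $\phi$ changes by $O_L(t)$, uniformly on $\Theta$, when the output weights move by $t$ in $\ell_1$ and each $(w_a,b_a)$ moves by $t$. So these functions have a uniform $\gamma$-net of size $\exp(O(rn\log(1/\gamma)))$.

Choose $C$ so that Theorem~\ref{thm:remez} gives \eqref{eq:remez} with threshold $2\gamma$ and accuracy $\eps/2$, and so that $\gamma\le\eps/2$. A net element $\phi'$ with $\D(|\phi'|>2\gamma)>\delta'$ satisfies $|\phi'|\le2\gamma$ on $\Tr$ with probability at most $e^{-m\delta'}$. By a union bound, with probability at least $1-\delta$, no net element does so. On this event, if $|\phi|\le\gamma$ on $\Tr$, then its nearest net element is bounded by $\eps/2$ on $\Theta$. Hence $\sup_\Theta|\phi|\le\eps$.
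\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a=1-2/L$, and fix unknown signs $s_1,\dots,s_\ell\in\{\pm1\}^d$. Let $Z=H_0$ and $\eta$ be independent standard Gaussians. Only $Z$ and $Y$ are observed, and for $j\le\ell$ and $i\le d$,
\[
V_{ji}=\frac{a\,z_{ji}}{\sqrt d}H_{j-1},\qquad H_j=\frac a{\sqrt d}\sum_{i=1}^ds_{ji}V_{ji},\qquad Y=\tfrac12Z+aH_\ell+\eta .
\]
The sites are the $V_{ji}$. The environment $z$ ranges over $\{\pm1\}^{d\ell}$ or over $[-1,1]^{d\ell}$. The class consists of these models, together with a null model in which the edge $H_\ell\to Y$ has weight zero.

Without the edge $Z\to Y$, the matrix $\bar B$ maps each layer into the next with norm at most $a$, so its norm is at most $a$. The remaining edge joins a source to a sink, and so adds $1/2$ to one entry of $(I-\bar B)^{-1}$. The absolute gain is therefore at most $1/(1-a)+1/2\le L$.

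The observed variables satisfy
\[
Y=\big(\tfrac12+b_s(z)\big)Z+\eta,\qquad b_s(z)=a^{2\ell+1}\prod_{j=1}^\ell\frac{s_j^\top z_j}d,
\]
with $b\equiv0$ in the null model. In the null model, the pair $(\Phi,f)=(1,\frac12)$ is exactly invariant. In model $s$, the function $b_s$ takes both values $\pm a^{2\ell+1}$, and $a^{2\ell+1}\ge e^{-12\ell/L}\ge\eps$. So every head has a gradient of absolute value at least $2\eps$ in some environment. A certifier must therefore distinguish the null model from every model $s$, with advantage at least $1/3$.

(i) Suppose that the certifier uses $N$ samples, and let $P_0$ and $P_s$ be the laws of its transcript. One sample from environment $z$ contributes $b_s(z)^2/2$ to the Kullback--Leibler divergence. For every fixed $z\in[-1,1]^{d\ell}$ and uniformly random $s$, we have $\E_sb_s(z)^2\le d^{-\ell}$. The law of the environments chosen under $P_0$ does not depend on $s$. So the chain rule gives $\E_s\mathrm{KL}(P_0\|P_s)\le Nd^{-\ell}/2$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P_s)\ge2/9$ for every $s$. Hence $N\ge\frac49d^\ell$.

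(ii) For $d=2$ and a fixed $z\in\{\pm1\}^{2\ell}$, we have $b_s(z)\ne0$ with probability $2^{-\ell}$ over $s$. Couple the runs in the null model and in model $s$. They coincide unless one of the $m$ environments chosen in the null run has $b_s\ne0$. This has probability at most $m2^{-\ell}$, so $m\ge2^\ell/3$.
\end{proof}

The same bounds hold for a learner that must output a pair in $\I^{\eps/2}(\Theta)$ whose average risk is within $1/16$ of that of the best pair in $\I^0(\Theta)$. In the null model, its output must have $|\Phi f|\ge1/4$. In model $s$, any such pair has $|\Phi|\ge1/4$, and hence a gradient of absolute value at least $a^{2\ell+1}/2>\eps/2$ in some environment. So the learner distinguishes the two cases.

\end{document}
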